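# Significance analysis beyond replica symmetry: sharp $p$-values for clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** How likely is it that $N$ random vectors in $M$ dimensions contain a cluster of a given score? Łuksza, Lässig and Berg proposed a replica-symmetric formula for the exponential rate of this probability. For Gaussian data, we prove that their formula gives an upper bound for all $N$ and $M$. If $M/N$ tends to a positive constant, it overestimates the probability by an exponential factor wherever it predicts a rare event. We then find the correct asymptotics throughout the range $M=o(N)$. They contain an explicit prefactor and a new factor $\exp(-\mathrm{const}\cdot M^2/N)$, whose constant comes from the ground state of a spin glass on the cluster boundary. The resulting $p$-value has vanishing relative error for $M=O(\sqrt N)$, and replica symmetry first fails at $M\asymp\sqrt N$.

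---

A cluster found in a high-dimensional dataset is the best of very many candidates. To judge its significance, one needs the probability that pure noise produces an equally good one. Łuksza, Lässig and Berg [1] treated this *cluster $p$-value* as a problem of quenched disorder. They computed its exponential rate at fixed $M/N$ by the replica method, and argued that replica symmetry is appropriate because high scores are rare.

Rigorous results cover neighboring questions. In fixed dimension, sharp asymptotics for maxima of random fields and for maximized likelihoods are classical [2–4]. At fixed $M/N$, Gaussian comparison gives upper bounds of replica-symmetric form, as Stojnic showed for the Hopfield model [5]. The *typical* maximal score is the ground state of a spherical perceptron. The Parisi formula for this model was predicted in [6,7] and recently proved [8,9]; see also [10]. Upper-tail rates are known for Ising spin glass ground states [11], and exponential rates have been computed for the number of critical points of empirical risks [12,13]. These high-dimensional results allow errors $o(N)$ in the exponent, which leave the size of a $p$-value undetermined.

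This paper has two results. First, the formula of [1] is always conservative, and at fixed $M/N$ it is never exact in the tail. Second, we obtain the $p$-value for $M=o(N)$, including its prefactor and the leading effect of replica symmetry breaking.

Both results come from the vectors close to the cluster boundary. Replica symmetry requires an empty layer around this boundary, and we show that such clusters are too rare. To compute the correction, we smooth the score across the layer and condition on the position of the smoothed maximum. What remains is a perceptron with $O(M)$ patterns, in *typical* disorder. The Parisi formula of [9] enters only at this step. It is not needed for Theorem 1, or for Theorem 2 when $M=o(\sqrt N)$.

***Null model and score.*** Let $x_1,\dots,x_N$ be independent standard Gaussian vectors in $\mathbb R^M$, forming the rows of a matrix $X$. A cluster center is a unit vector $z$. Fix a threshold $\mu\in\mathbb R$ and put $\phi(y)=(y-\mu)_+$. As in [1], we consider

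$$
S(z)=\sum_{i=1}^N\phi(x_i\cdot z),\quad S_{\max}=\max_{|z|=1}S(z),\quad Z(\beta)=\mathbb E e^{\beta S_{\max}},\quad p(S)=\mathbb P(S_{\max}>S). \tag{1}
$$

Throughout, $g$ is a standard Gaussian variable with density $G$ and tail $H(x)=\mathbb P(g>x)$. The sphere of centers has dimension $d=M-1$ and area $|\mathbb S^d|$. We write $c_d=|\mathbb S^d|\,(d/(2\pi e))^{d/2}$, which tends to $\sqrt2$ as $d\to\infty$.

***Clusters with a fixed center.*** For $\beta>0$, a single vector has the log generating function

$$
\ell(\beta,\mu)=\log\mathbb E e^{\beta\phi(g)}=\log\left[1-H(\mu)+e^{\beta^2/2-\beta\mu}H(\mu-\beta)\right]. \tag{2}
$$

The tilted density $\nu=Ge^{\beta\phi-\ell}$ defines

$$
\rho=\int_\mu^\infty\nu(y)\,dy,\qquad f=\nu(\mu),\qquad \theta=\frac f{\beta\rho},\qquad v=\partial_\beta^2\ell. \tag{3}
$$

Thus $\rho$ is the fraction of vectors in the cluster, and $f$ is their density at its boundary. Integration by parts gives

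$$
\bar\lambda:=\int_\mu^\infty y\,\nu(y)\,dy=\beta\rho+f,\qquad \partial_\beta\ell=\bar\lambda-\mu\rho,\qquad \partial_\mu\ell=-\beta\rho. \tag{4}
$$

Every score per vector $s>\mathbb E\phi(g)$ equals $\partial_\beta\ell$ for exactly one $\beta>0$.

***Highest-scoring clusters.*** For $M/N\to\alpha$, the prediction of [1] is that $N^{-1}\log Z(\beta)$ and $N^{-1}\log p(Ns)$ converge to

$$
\Lambda(\beta,\alpha)=\min_{a>0}\left[\ell\Big(\beta,\mu-\frac a2\Big)+\frac\alpha2\log\Big(1+\frac\beta a\Big)\right],\qquad \Omega(s,\alpha)=\inf_{\beta>0}\,[\Lambda(\beta,\alpha)-\beta s]. \tag{5}
$$

The first bracket is strictly convex in $a$. Its minimizer solves

$$
a(a+\beta)\rho_a=\alpha, \tag{6}
$$

where the subscript $a$ means evaluation at threshold $\mu-a/2$.

**Theorem 1.** *Let $\mu\in\mathbb R$ and $\beta>0$.*

*(a) For all $N$ and $M$, we have $Z(\beta)\le e^{N\Lambda(\beta,M/N)}$ and $p(Ns)\le e^{N\Omega(s,M/N)}$.*

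*(b) If $M/N\to\alpha\in(0,\infty)$, then $\limsup N^{-1}\log Z(\beta)<\Lambda(\beta,\alpha)$. Moreover, $\limsup N^{-1}\log p(Ns)<\Omega(s,\alpha)$ whenever $\Omega(s,\alpha)<0$.*

The missing term involves one function of one variable. Call $\chi:[0,T]\to(0,\infty)$ a *profile* if it is piecewise linear, nondecreasing and concave. Let $\Psi$ solve

$$
\partial_\tau\Psi=\tfrac12\Psi_{xx}-\tfrac12\chi'(\tau)\,\Psi_x(1-\Psi_x),\qquad \Psi(0,x)=x_+. \tag{7}
$$

Explicitly, on an interval where $\chi'=k$,

$$
\Psi(\tau+t,x)=k^{-1}\log\mathbb E\exp\big\{k\Psi(\tau,x-kt/2+\sqrt t\,g)\big\},
$$

with a plain expectation if $k=0$. Define

$$
J(\chi)=\frac12\int_0^T\!\chi'(\tau)\!\int_{\mathbb R}\Psi_x(1-\Psi_x)\,dx\,d\tau,\qquad
\kappa(\theta)=\sup\left\{\theta J(\chi)-\frac12\int_0^T\Big(\frac1\chi-1\Big)d\tau\right\}. \tag{8}
$$

The supremum runs over all $T>0$ and all profiles with $\chi(T)=1$.

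**Theorem 2.** *For every $\theta>0$, we have $0<\kappa(\theta)\le\theta^2/(12\pi)$. Fix $\mu\in\mathbb R$ and $\beta>0$, and put $s=\partial_\beta\ell(\beta,\mu)$. If $N\to\infty$ with $2\le M=o(N)$, then*

$$
\log Z(\beta)=N\Lambda\Big(\beta,\frac dN\Big)+\log c_d-\frac{\kappa(\theta)}\rho\frac{M^2}N+o\Big(1+\frac{M^2}N\Big), \tag{9}
$$

$$
p(Ns)=\frac{c_d}{\beta\sqrt{2\pi vN}}\exp\left\{N\Omega\Big(s,\frac dN\Big)-\frac{\kappa(\theta)}\rho\frac{M^2}N+o\Big(1+\frac{M^2}N\Big)\right\}. \tag{10}
$$

The theorem describes three regimes. Expanding (5) gives $\Omega(s,\alpha)=\ell-\beta s+\frac\alpha2\log(e\beta^2\rho/\alpha)+O(\alpha^2)$. Hence, for $M=o(\sqrt N)$,

$$
p(Ns)\sim|\mathbb S^{d}|\left(\frac{\beta^2\rho N}{2\pi}\right)^{d/2}\frac{e^{N(\ell-\beta s)}}{\beta\sqrt{2\pi vN}}. \tag{11}
$$

This has the form familiar from fixed dimension [2–4], with the power $N^{(M-2)/2}$ stated in [1]. If $M^2/N\to\omega>0$, then (10) still has vanishing relative error, and replica symmetry breaking contributes the factor $e^{-\kappa(\theta)\omega/\rho}<1$. Finally, a diagonal argument extends (10) to small fixed $\alpha$: both the upper and the lower limit of $N^{-1}\log p(Ns)$ equal

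$$
\Omega(s,\alpha)-\frac{\kappa(\theta)}\rho\,\alpha^2+o(\alpha^2)\qquad(\alpha\to0).
$$

***A bound at finite size.*** For a convex Lipschitz function $F$ with Legendre transform $F^*$, put

$$
F^{[a]}(x)=\sup_\sigma\,[\sigma x-F^*(\sigma)+a\sigma^2/2].
$$

The next lemma adapts Stojnic's bound [5]. Its first step is a weighted form of Mourtada's comparison theorem [14].

**Lemma 1.** *Let $F_1,\dots,F_N$ be convex and Lipschitz, and let $\xi_i$ be independent standard Gaussian vectors in $\mathbb R^k$. For $a,b>0$ and $r\ge0$,*

$$
\mathbb E\exp\Big\{b\max_{|w|=r}\sum_iF_i(\xi_i\cdot w)\Big\}\le\Big(1+\frac{br^2}a\Big)^{k/2}\prod_i\mathbb E\,e^{bF_i^{[a]}(rg)}.
$$

*Proof.* Let $(Y_j)$ be a finite centered Gaussian vector, and put $u_j=\exp(Y_j-\frac12\mathbb EY_j^2+m_j)$ with constants $m_j$. For $p>1$, the matrix $A_{jl}=u_ju_l\,\partial_j\partial_l\|u\|_p$ has nonpositive off-diagonal entries. Its row sums vanish by homogeneity. Along a linear path of covariances $\Sigma$, Gaussian integration by parts gives

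$$
\frac{d}{dt}\mathbb E\|u\|_p=\frac12\sum_{j,l}\dot\Sigma_{jl}\,\mathbb EA_{jl}=-\frac14\sum_{j\ne l}(\dot\Sigma_{jj}+\dot\Sigma_{ll}-2\dot\Sigma_{jl})\,\mathbb EA_{jl}.
$$

Letting $p\to\infty$, we see that $\mathbb E\max_ju_j$ is nondecreasing in the increments $\mathbb E(Y_j-Y_l)^2$.

The case $r=0$ is trivial, so by scaling take $r=1$. With independent standard Gaussian vectors $\mathbf g$ and $\mathbf h$, compare the processes $b\sum_i\sigma_i\xi_i\cdot w$ and $b(\sigma\cdot\mathbf g+|\sigma|\,\mathbf h\cdot w)$, indexed by $(\sigma,w)$. The increments of the second exceed those of the first by $b^2$ times

$$
(|\sigma|-|\sigma'|)^2+(|\sigma||\sigma'|-\sigma\cdot\sigma')|w-w'|^2\ge0.
$$

Their variances are $b^2|\sigma|^2$ and $2b^2|\sigma|^2$. By monotone convergence from finite index sets, the left side of the lemma is at most

$$
\mathbb E\exp\Big\{b\sup_\sigma\Big[\sigma\cdot\mathbf g-\sum_iF_i^*(\sigma_i)+|\sigma||\mathbf h|-\tfrac b2|\sigma|^2\Big]\Big\}.
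$$

Now use $|\sigma||\mathbf h|\le\frac{a+b}2|\sigma|^2+\frac{|\mathbf h|^2}{2(a+b)}$ and integrate over $\mathbf h$. ∎

We apply the lemma to a smoothed score,

$$
\psi_\delta(y)=\max_{0\le\sigma\le1}\Big[\sigma(y-\mu)+\frac\delta2\sigma(1-\sigma)\Big]=\phi(y)+\frac{(\delta/2-|y-\mu|)_+^2}{2\delta},\qquad\psi_0=\phi. \tag{12}
$$

For $a\le\delta$ we have $\psi_\delta^{[a]}(x)=\psi_{\delta-a}(x+a/2)$. Taking $\delta=a$ gives

$$
Z(\beta)\le\mathbb E\exp\Big\{\beta\max_z\sum_i\psi_a(x_i\cdot z)\Big\}\le e^{N\ell(\beta,\mu-a/2)}\Big(1+\frac\beta a\Big)^{M/2}. \tag{13}
$$

Together with Markov's inequality, this proves Theorem 1(a).

***Failure of replica symmetry.*** If (13) is tight, almost no projection can lie within $a/2$ of the threshold. Within replica theory, such a gap is a known sign of instability [15]. We exclude it by counting clusters.

Suppose that $N^{-1}\log Z(\beta)\to\Lambda(\beta,\alpha)$ along a subsequence, and let $a$ solve (6). Choose a maximizer $z^*$ of $S$, and put

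$$
y=Xz^*,\quad \mathcal C=\{i:y_i>\mu\},\quad K=|\mathcal C|,\quad\lambda=\sum_{i\in\mathcal C}y_i,\quad\Gamma=\sum_i(\psi_a-\phi)(y_i).
$$

Consider the law tilted by $e^{\beta S_{\max}}/Z(\beta)$. By (13), $e^{\beta\Gamma}$ has tilted mean at most $e^{o(N)}$. Hence $\Gamma/N\to0$ in probability.

For small $t$ of either sign, (13) at $\beta+t$ bounds the tilted mean of $e^{tS_{\max}}$. At threshold $\mu-t$ the maximal score is at least $S_{\max}+tK$, so (13) at that threshold bounds the tilted mean of $e^{\beta tK}$. The exponents in these bounds are smooth in $t$ and tight at $t=0$. By Chernoff's inequality, $S_{\max}/N$ and $\beta K/N$ converge in probability to the respective derivatives. Using (4), (6) and $\lambda=S_{\max}+\mu K$, we find

$$
\frac KN\to\rho_a,\qquad\frac{a\lambda}N\to\alpha(1+\vartheta),\qquad\text{where }\ \vartheta=\frac{f_a}{(a+\beta)\rho_a}>0.
$$

So at least half of $Z(\beta)$ comes from a set of vectors $y$ on which these three limits hold uniformly.

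On that set, $z^*$ is the direction $z_{\mathcal C}$ of $\sum_{i\in\mathcal C}x_i$. Indeed, $S(z)\ge\sum_{i\in\mathcal C}(x_i\cdot z-\mu)$ for all $z$, with equality at $z^*$.

Now fix a nonempty set $\mathcal C$. The component of $Xz_{\mathcal C}$ along $\mathbf 1_{\mathcal C}/\sqrt K$ is the length of a standard Gaussian vector in $\mathbb R^M$. Its orthogonal component is an independent standard Gaussian. Therefore $Xz_{\mathcal C}$ has density

$$
c_d\big(e\lambda^2/(Kd)\big)^{d/2}\,\mathbf 1_{\lambda>0}
$$

relative to the standard Gaussian law on $\mathbb R^N$.

We sum over $\mathcal C$, noting that $y$ determines $\mathcal C$. For fixed $b>0$ we insert the factor $\exp\{a\lambda-a(a+\beta)K/2-b\Gamma\}$, which on our set equals $\exp\{N\alpha(\frac12+\vartheta)+o(N)\}$. Dropping the restriction on $y$ then gives

$$
\Lambda(\beta,\alpha)\le\frac\alpha2\log\Big[e(1+\vartheta)^2\Big(1+\frac\beta a\Big)\Big]-\alpha\Big(\frac12+\vartheta\Big)+\log\mathbb E\,e^{\beta\phi(g)+[ag-a(a+\beta)/2]\mathbf 1_{g>\mu}-b(\psi_a-\phi)(g)}.
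$$

As $b\to\infty$, the last expectation is restricted to $|g-\mu|\ge a/2$. Shifting the upper half-line down by $a$ shows that it tends to $e^{\ell(\beta,\mu-a/2)}$. Hence

$$
\Lambda(\beta,\alpha)\le\Lambda(\beta,\alpha)-\alpha\,[\vartheta-\log(1+\vartheta)],
$$

a contradiction. If $\Omega(s,\alpha)<0$, the infimum in (5) is attained at some $\beta>0$. Markov's inequality at this $\beta$ completes the proof of Theorem 1(b).

***The constant $\kappa$.*** The flow (7) preserves order, convexity and the bounds $0\le\Psi_x\le1$. It contracts the supremum norm, and $0$ and $x$ are stationary solutions. Comparison with these and with the heat equation gives

$$
x_+\le\Psi(\tau,x)\le\mathbb E(x+\sqrt\tau g)_+. \tag{14}
$$

Integrating (7), we get

$$
A(\chi):=\int[\Psi(T,x)-x_+]\,dx=\frac T2-J(\chi)\in\Big[0,\frac T2\Big]. \tag{15}
$$

Next, $\int\Psi_x(1-\Psi_x)\le\int_{-\infty}^0\Psi_x+\int_0^\infty(1-\Psi_x)=2\Psi(\tau,0)\le\sqrt{2\tau/\pi}$. If $\chi(T)=1$, integration by parts yields $J\le\frac12\int(1-\chi)(2\pi\tau)^{-1/2}d\tau$. Optimizing over $\chi(\tau)$ pointwise,

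$$
\kappa(\theta)\le\frac12\int_0^\infty\Big[\Big(\frac{\theta^2}{2\pi\tau}\Big)^{1/4}-1\Big]_+^2d\tau=\frac{\theta^2}{12\pi}.
$$

Being finite and convex, $\kappa$ is continuous.

For positivity, take $\chi(\tau)=1-T+\tau$ with $T$ small. The explicit solution shows that $\tau^{-1/2}\Psi(\tau,\sqrt\tau x)\to\mathbb E(x+g)_+$ as $\tau\to0$. The derivatives converge as well, by convexity. By Fatou's lemma, $J$ is at least a positive multiple of $T^{3/2}$. The penalty in (8) is $O(T^2)$, so $\kappa(\theta)>0$.

***Conditioning on a smoothed maximum.*** We now prove (9). For later use, we allow $\beta$ to depend on $N$ and converge to a positive limit.

Fix a large constant $L$, to be sent to infinity after $N$. Constants $c,C>0$ and those in $O(\cdot)$ do not depend on $L$ unless stated. Put

$$
m=\max(d,N^{1/4}),\qquad\varepsilon=\frac d{Lm}\le\frac1L,\qquad\delta=\frac a\varepsilon,\qquad\psi=\psi_\delta,\qquad\tilde S(z)=\sum_i\psi(x_i\cdot z),
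$$

with $a$ chosen below. Writing $\sigma=\psi'(y)$, define a probability density by

$$
q(y)=G(y)\,(1-a\psi''(y))\exp\big\{\beta\psi(y)+a\sigma y-\tfrac12a(a+\beta)\sigma^2-\tilde\ell\big\}. \tag{16}
$$

The substitution $x=y-a\sigma$ turns $q(y)\,dy$ into $G(x)e^{\beta\psi^{[a]}(x)-\tilde\ell}dx$, with $\sigma=(\psi^{[a]})'(x)$. Thus the normalization is $\tilde\ell=\log\mathbb Ee^{\beta\psi^{[a]}(g)}$.

For $a$ of order $d/N$ we have $\mathbb E_q\sigma^2=\rho+O(\delta)$. By the intermediate value theorem, we can choose $a$ so that

$$
K_0:=N\,\mathbb E_q\sigma^2=\frac d{a(a+\beta)},\qquad a=\frac d{\beta\rho N}\,(1+O(\delta)). \tag{17}
$$

In particular $\delta\to0$, $K_0\asymp N$ and $N\delta\asymp Lm$.

Write $X=(y,\Xi)$, where $y$ is now the first column and $\Xi$ has rows $\xi_i\in\mathbb R^d$. Put

$$
\sigma_i=\psi'(y_i),\quad K=|\sigma|^2,\quad\lambda=\sigma\cdot y,\quad W=\{i:|y_i-\mu|<\delta/2\},\quad n=|W|.
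$$

At the pole $e_1$, the spherical gradient of $\tilde S$ is $\Xi^{\sf T}\sigma$. Minus the Hessian is $\mathcal H=\lambda I-\delta^{-1}\Xi_W^{\sf T}\Xi_W$, where $\Xi_W$ keeps the rows in $W$. For a nonnegative, rotation-invariant Borel weight $F$, the Kac–Rice formula [16] reads

$$
\mathbb E\sum_zF(X,z)=|\mathbb S^d|\;\mathbb E\Big[\mathbf 1_{K>0}\,(2\pi K)^{-d/2}\,\mathbb E\big(|\det\mathcal H|\,F(X,e_1)\,\big|\,y,\ \Xi^{\sf T}\sigma=0\big)\Big]. \tag{18}
$$

The sum is over critical points with $\tilde S(z)>0$.

The jumps of $\psi''$ cause no difficulty. Where no projection equals $\mu\pm\delta/2$, the critical pairs $(X,z)$ with $\sigma\ne0$ form a smooth manifold of dimension $NM$. Formula (18) follows from the coarea formula for its two projections. The remaining pairs lie in countably many Lipschitz images of sets of dimension $d+(N-1)+(N-1)d=NM-1$, so almost surely they do not occur.

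Let $Q$ be the law under which the $y_i$ are independent with density $q$ and $\Xi=(I-\sigma\sigma^{\sf T}/K)\,\Xi^0$. Here $\Xi^0$ is an independent standard Gaussian matrix with rows $\xi_i^0$. If $K=0$, take $\Xi=\Xi^0$. Since $\Xi=\mathbb E_Q(\Xi^0\mid y,\Xi)$, Jensen's inequality shows that, given $y$, *Lemma 1 also holds for the rows of $\Xi$*.

By (16) and (17), the measure on the right of (18), multiplied by $e^{\beta\tilde S(e_1)}\mathbf 1_{\mathcal H\succeq0}$, equals $\tilde Z\,V\,dQ$. Here

$$
\begin{gathered}
\tilde Z=c_d\,e^{N\tilde\ell}\Big(1+\frac\beta a\Big)^{d/2},\qquad V=V_1V_2\,\mathbf 1_{\mathcal H\succeq0,\;K>0},\\
V_1=\Big(\frac{ea}d\Big)^d\frac{e^{-a\lambda}\det\mathcal H}{(1-\varepsilon)^n},\qquad V_2=\exp\Big\{\frac d2\Big(\frac K{K_0}-1-\log\frac K{K_0}\Big)\Big\}.
\end{gathered} \tag{19}
$$

By (6) and (17), $a$ is within a factor $1+O(\delta)$ of the minimizer in $\Lambda(\beta,d/N)$. This mismatch costs $O(d\delta^2)$ in the exponent. Since $\int(\psi_\delta-\phi)=\delta^2/24$, we obtain

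$$
\log\tilde Z=N\Lambda\Big(\beta,\frac dN\Big)+\log c_d+\frac{N\beta f(\delta-a)^2}{24}+o(N\delta^2). \tag{20}
$$

***Uniqueness of the smoothed maximum.*** Fix a small $\eta>0$, depending only on $\mu$ and the limit of $\beta$. Define

$$
\mathcal G=\Big\{\Big|\frac\lambda N-\bar\lambda\Big|\le\eta,\ \Big|\frac n{N\delta}-f\Big|\le\eta,\ \Big|\frac K{K_0}-1\Big|\le\frac12\Big\},\qquad\mathcal N=\big\{\|\Xi_W\|^2\le(f+2\eta)N\delta\big\}.
$$

Let $\mathcal E$ be the part of $\mathcal G\cap\mathcal N$ on which

$$
\tilde S(z)\le\tilde S(e_1)-\eta N|z-e_1|^2\qquad\text{for all }z. \tag{21}
$$

**Lemma 2.** *For large $L$ and then large $N$, $Q(\mathcal E^c)\le e^{-cN\delta}$.*

*Proof.* We have $\mathbb E_Qn=N\delta(1-\varepsilon)(f+o(1))$, so Chernoff bounds give $Q(\mathcal G^c)\le e^{-cN\delta}$. Given $y$, the bound $\|\Xi_W\|\le\sqrt n+\sqrt d+t$ fails with probability at most $e^{-t^2/2}$. Since $d\le CN\delta/L$, it follows that $Q(\mathcal N^c\mid y)\le e^{-cN\delta}$ on $\mathcal G$.

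Let $r=|z-e_1|$, so that $z=(1-r^2/2,u)$ with $|u|^2=r^2-r^4/4$. Put

$$
\Delta_i=\xi_i\cdot u-r^2y_i/2,\qquad B_y(x)=\psi(y+x)-\psi(y)-\psi'(y)x.
$$

Because $\Xi^{\sf T}\sigma=0$,

$$
\tilde S(z)-\tilde S(e_1)=\sum_iB_{y_i}(\Delta_i)-\lambda r^2/2.
$$

We first treat a single term. Let $y\sim q$ and $\Delta=(|u|g-r^2y/2)/(1-\eta)$, so that $\Delta^2\le2r^2(y^2+g^2)$. We claim that, whenever $\eta$ and $\delta$ are small enough,

$$
r^{-2}\,\mathbb E\big[B_y(\Delta)\,e^{\eta(y^2+g^2)}\big]\le\bar\lambda/2-3\eta\qquad\text{for all }0<r\le2. \tag{22}
$$

By compactness, it suffices to show that the upper limit of the left side is less than $\bar\lambda/2$ along any sequence with $\eta,\delta\to0$ and $r\to r_\infty$. Note that $q(y)\le(1+o(1))e^{a|y|}\nu(y)$, and that $q(y)\to\nu(y)$ for $y\ne\mu$.

Suppose $r_\infty>0$. Let $P_z$ be the Gaussian law tilted by $e^{\beta\phi(x\cdot z)}$, and take $|z-e_1|=r_\infty$. By dominated convergence, the limit is $\bar\lambda/2-\mathrm{KL}(P_{e_1}\|P_z)/(\beta r_\infty^2)$, which is less than $\bar\lambda/2$.

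Suppose $r_\infty=0$. Write $B_y(\Delta)=\Delta^2\int_0^1(1-t)\psi''(y+t\Delta)\,dt$. At fixed $g$ and $t$, change variables from $y$ to $y+t\Delta$. The Jacobian tends to one, and $\psi''$ is a probability density concentrating at $\mu$. The $y$-integral of $(\Delta/r)^2\psi''(y+t\Delta)e^{\eta(y^2+g^2)}q(y)$ is therefore at most $C(1+g^2)e^{\eta g^2}$, and its upper limit is at most $fg^2$. By Fatou's lemma, the upper limit in (22) is at most $f/2<\bar\lambda/2$. This proves the claim.

Now $0\le B_y(x)\le x^2/(2\delta)$, so $B_y^*(\sigma)\ge\delta\sigma^2/2$. Consequently

$$
B_y^{[\eta\delta]}(x)\le\sup_\sigma\,[\sigma x-(1-\eta)B_y^*(\sigma)]\le B_y\big(x/(1-\eta)\big).
$$

Apply Lemma 1 given $y$, with $\eta\delta$ in place of $a$ and with $b=\eta\delta/r^2$, and average over $y$. We have $bB_y(\Delta)\le\eta(y^2+g^2)$. The inequality $e^x\le1+xe^x$, together with (22) and Markov's inequality, gives

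$$
Q\Big(\max_{|z-e_1|=r}\sum_iB_{y_i}(\Delta_i)>(\bar\lambda/2-2\eta)Nr^2\Big)\le2^{d/2}e^{-\eta^2N\delta}.
$$

It remains to treat all radii at once. We may assume $\|X\|\le C\sqrt N$, which fails with probability at most $e^{-cN}$. The gradient of $\sum_iB_{y_i}(\Delta_i)$ in $z$ is then at most $\|X\|^2r/\delta\le CN^2r$. Take a union bound over the polar angles $\pi(1-N^{-3})^j$, $0\le j\le N^4$. Moving along meridians extends the estimate to all $r\ge e^{-N\delta}$, with error $O(r^2)$.

For smaller $r$, we have $|\Delta_i|\le C\sqrt Ne^{-N\delta}$. Except with probability $CN^{3/2}e^{-N\delta}$, no $y_i$ is that close to $\mu\pm\delta/2$. On $\mathcal N$ we then have

$$
\sum_iB_{y_i}(\Delta_i)=\frac1{2\delta}\sum_{i\in W}\Delta_i^2\le(f+3\eta)\frac{Nr^2}2\le(\bar\lambda/2-2\eta)Nr^2,
$$

provided $7\eta\le\beta\rho$. On $\mathcal G$, these bounds imply (21). The factor $2^{d/2}$ and all powers of $N$ are absorbed because $N\delta\asymp Lm$. ∎

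***The Kac–Rice weight.*** The density $q$ was chosen so that the weight $V$ has mean close to one.

**Lemma 3.** *For large $L$ and then large $N$,*

$$
\mathbb E_QV\mathbf 1_{\mathcal E^c}\le e^{-m},\qquad\mathbb E_QV^2\mathbf 1_{\mathcal E}\le C,\qquad\mathbb E_QV\mathbf 1_{\mathcal E}=1+O(L^{-1/2})+o(1).
$$

*Proof.* If $\mathcal H\succeq0$, then $\det\mathcal H\le\lambda^d$ and $0\le\lambda\le\sqrt K|y|$. Hence

$$
V\le e^{Cd}(|y|^2/N)^{d/2}(1-\varepsilon)^{-n}.
$$

The $y_i$ are uniformly sub-Gaussian, and $n$ is binomial with $\varepsilon\,\mathbb E_Qn\le Cd$. So $\mathbb E_QV^2\le e^{Cd}$. Lemma 2 and the Cauchy–Schwarz inequality give the first claim.

Next we compute $\bar V_1=\mathbb E_Q(V_1\mid y)$ on $\mathcal G$. The columns of $\Xi_W$ are independent, with covariance $I-\sigma_W\sigma_W^{\sf T}/K$. Therefore $a\mathcal H$ has the law of $a\lambda I-\sum_{j\le n}\varepsilon_j\mathbf g_j\mathbf g_j^{\sf T}$, with independent standard Gaussian vectors $\mathbf g_j$. All $\varepsilon_j$ equal $\varepsilon$, except one that lies in $[0,\varepsilon]$.

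The Gram determinant of $k\le d$ such vectors has mean $d!/(d-k)!$. By the Cauchy–Binet formula, the mean of $\det(a\mathcal H)$ is $d!$ times the coefficient of $w^d$ in $e^{a\lambda w}\prod_j(1-\varepsilon_jw)$. With $\zeta=e^{i\omega}-1$ and $b_j=\varepsilon_j/(1-\varepsilon_j)$, Cauchy's formula gives

$$
\bar V_1=(1+O(\varepsilon))\,\frac{d!\,e^d}{d^d}\int_{-\pi}^\pi e^{-id\omega+a\lambda\zeta}\prod_j(1-b_j\zeta)\,\frac{d\omega}{2\pi}.
$$

Put $\hat d=a\lambda-\sum_jb_j$. On $\mathcal G$ we have $\hat d\ge d/2$ and $\sum_jb_j^2\le Cd/L$. The integrand equals $\exp\{-id\omega+\hat d\zeta+O(d\omega^2/L)\}$.

Replacing the integrand by $\exp\{-id\omega+d\zeta\}$ would make the integral exactly $d^de^{-d}/d!$. Both integrands have modulus at most $e^{-cd\omega^2}$, and $d!\,e^d/d^d\le C\sqrt d$. It follows that

$$
|\bar V_1|\le C,\qquad|\bar V_1-1|\le C\big(|\hat d-d|/\sqrt d+1/L\big).
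$$

Up to $O(\varepsilon)$, $\hat d$ is the sum of independent terms $a\sum_i[\sigma_iy_i-\mathbf 1_{i\in W}/(\delta-a)]$. In the variable $x=y-a\sigma$, the bracket equals $\sigma(x+a\sigma)-d\sigma/dx$. Integration by parts gives it the mean $(a+\beta)\mathbb E_q\sigma^2$. By (17), the sum has mean exactly $d$. Its variance is at most $C(Na^2+N\delta\varepsilon^2)\le Cd\,(d/N+1/L)$. Hence

$$
\mathbb E_Q|\bar V_1-1|\mathbf 1_{\mathcal G}\le CL^{-1/2}+o(1).
$$

On $\mathcal G$, the bound $|\det\mathcal H|\le(\lambda+\|\Xi_W\|^2/\delta)^d$ gives $\mathbb E_Q(V_1^2\mid y)\le e^{Cd}$. Thus $\mathbb E_Q(V_1\mathbf 1_{\mathcal N}\mid y)=\bar V_1+O(e^{-m})$.

On the convex set $\mathcal N$ we have $\mathcal H\succeq cNI$. There, the gradient of $\log\det\mathcal H$ in $\Xi_W$ is $-2\Xi_W\mathcal H^{-1}/\delta$, with Frobenius norm at most $C\sqrt{d/(N\delta)}\le C$. Extend this function to a $C$-Lipschitz function on all matrices. Gaussian concentration and $Q(\mathcal N\mid y)\ge1/2$ give

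$$
\mathbb E_Q(V_1^2\mathbf 1_{\mathcal N}\mid y)\le C\,\big[\mathbb E_Q(V_1\mathbf 1_{\mathcal N}\mid y)\big]^2\le C.
$$

Finally, $1\le V_2\le\exp\{Cd(K/K_0-1)^2\}$ on $\mathcal G$. Since $d=o(N)$, Hoeffding's inequality gives $\mathbb E_Q(V_2-1)^2\mathbf 1_{\mathcal G}\to0$. This proves the last two claims with $\mathcal G\cap\mathcal N$ in place of $\mathcal E$. The first claim lets us pass to $\mathcal E$. ∎

Put $D=S_{\max}-\tilde S(e_1)$, which is nonpositive whenever $e_1$ maximizes $\tilde S$. Apply (18) to $e^{\beta S_{\max}}$ times the indicator that $z$ maximizes $\tilde S$. This bounds $Z(\beta)$ from above, apart from the event $\tilde S\equiv0$, which contributes at most $1\le e^{-cN}\tilde Z$. The indicator that $z$ is the *unique* maximizer gives a lower bound. By (21) and Lemma 3,

$$
Z(\beta)/\tilde Z=\mathbb E_Q\big[Ve^{\beta D}\mathbf 1_{\mathcal E}\big]+O(e^{-m}). \tag{23}
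$$

We also have $S\le\tilde S$ and $S(e_1)\ge\tilde S(e_1)-n\delta/8$. So on $\mathcal E$, every maximizer $z^*$ of $S$ satisfies

$$
|z^*-e_1|\le C\delta,\qquad\text{and}\qquad-CN\delta^2\le D\le0. \tag{24}
$$

If $M=o(\sqrt N)$, then $N\delta^2\to0$. In this case (9) follows from (20), (23), (24) and Lemma 3, on letting $N\to\infty$ and then $L\to\infty$.

***The cluster boundary as a spin glass.*** Passing to subsequences, we may now assume that $d\ge N^{1/4}$, so that $m=d$ and $\delta=La$. We rescale by $y_i=\mu+at_i$ and $u=aw$, and put

$$
h(t)=\max_{0\le\sigma\le1}\Big[\sigma t+\frac L2\sigma(1-\sigma)\Big],\qquad U_t(x)=(t+x)_+-h(t)-h'(t)x.
$$

Each $U_t$ is convex and $1$-Lipschitz. By (24), with $\Theta=CL$, we have on $\mathcal E$

$$
\frac D{ad}=\max_{|w|\le\Theta}\Big\{\frac1d\sum_iU_{t_i}(\Delta_i/a)-\frac{a\lambda}{2d}|w|^2\Big\}+o(1). \tag{25}
$$

By (16) and (17), the mean of $d^{-1}\sum_i\delta_{t_i}$, the normalized counting measure of the $t_i$, converges on compact sets to

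$$
\Pi(dt)=\theta\,\big(1-L^{-1}\mathbf 1_{|t|<L/2}\big)\,dt.
$$

We use the following theorem [9]. For a single bounded continuous activation, see also [8].

**Parisi formula for the spherical perceptron.** *Let $F_1,\dots,F_k$ be i.i.d. random functions with a common Lipschitz constant and $\mathbb E|F_1(0)|<\infty$. Let $\xi_i^0\in\mathbb R^d$ be independent standard Gaussian vectors, independent of the $F_i$, and let $k/d\to\alpha_0\in(0,\infty)$. For $b,T>0$, with $dw$ the uniform probability on $|w|^2=T$,*

$$
\lim_{d\to\infty}\frac1{bd}\,\mathbb E\log\int e^{b\sum_iF_i(\xi_i^0\cdot w)}dw=\inf_\chi\Big\{\alpha_0\,\mathbb E\,\Phi(T,0)+\frac12\int_0^T\Big(\frac1\chi-\frac1{b\tau}\Big)d\tau\Big\}. \tag{26}
$$

*Here $\chi$ is piecewise linear, nondecreasing, concave and equal to $b\tau$ near zero. The function $\Phi$ solves $\partial_\tau\Phi=\frac12(\Phi_{xx}+\chi'\Phi_x^2)$ with $\Phi(0,\cdot)=F_1$.*

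In the usual notation, $\chi'(\tau)/b$ is the distribution function of the overlap at $1-\tau/T$, and the last term is the Crisanti–Sommers entropy divided by $b$.

For $F_1=U_t$ and $\sigma=h'(t)$, substitution into (7) shows that

$$
\Phi(\tau,x)=\Psi\big(\tau,\,t+x+(\tfrac12-\sigma)\chi(\tau)\big)-h(t)-\sigma x+\tfrac12\sigma^2\chi(\tau).
$$

Accordingly, for any profile with $\gamma=\chi(T)$, and for $R>L$, we define

$$
\Phi_\chi(t)=\Psi\big(T,\,t+(\tfrac12-\sigma)\gamma\big)-h(t)+\tfrac12\gamma\sigma^2, \tag{27}
$$

$$
e_{L,R}=\sup_{0<T\le\Theta^2}\ \inf_{\text{profiles }\chi}\Big\{\int_{-R}^R\Phi_\chi\,d\Pi+\frac12\int_0^T\frac{d\tau}\chi-\frac{(1+\theta)T}2\Big\}. \tag{28}
$$

**Lemma 4.** *Fix $L$ and $\eta'>0$. For every sufficiently large $R$ there is $c'>0$ such that, for large $N$,*

$$
Q\big(\mathcal E\cap\{|D/(ad)-e_{L,R}|>3\eta'\}\big)\le e^{-c'd}.
$$

*Proof.* In this proof, implied constants may depend on $L$, $R$ and $\eta'$.

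We first remove the terms of (25) with $|t_i|>R$. For these, $r^2|y_i|/(2a)\le|t_i|/2$, so

$$
0\le U_{t_i}(\Delta_i/a)\le(|\xi_i\cdot w|-|t_i|/2)_+.
$$

The sum of these bounds is convex in $w$, so it is largest on $|w|=\Theta$. Apply Lemma 1 with $b=1$ and with $R/2$ in place of $a$. The density of $t_i$ is at most $Cd/N$. The logarithm of the exponential moment of the maximal sum is therefore at most

$$
d\,\Big[\frac{\Theta^2}R+C\int_{|t|>R}\mathbb E\big(e^{(\Theta|g|-|t|/4)_+}-1\big)\,dt\Big].
$$

The bracket vanishes as $R\to\infty$. For large $R$, these terms contribute at most $\eta'$ to (25), except with probability $e^{-\eta'd/2}$.

Outside an event of probability $e^{-c'd}$, there are $O(d)$ remaining terms, $|(\Xi^0)^{\sf T}\sigma|\le2\sqrt{Kd}$, and $a\lambda/d$ is within any prescribed distance of $1+\theta$. In the remaining terms we then have $\Delta_i/a=\xi_i^0\cdot w+O(\sqrt{d/N})$, uniformly. It suffices to study

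$$
Y=\max_{|w|\le\Theta}\Big\{\frac1d\sum_{|t_i|\le R}U_{t_i}(\xi_i^0\cdot w)-\frac{1+\theta}2|w|^2\Big\}.
$$

Given the $t_i$, this is an $O(d^{-1/2})$-Lipschitz function of $\Xi^0$. Fixed deviations from its conditional mean thus have probability exponentially small in $d$.

Moreover, $|U_t(x)-U_{t'}(x)|\le|t-t'|(2+|x|)$ and $|U_t(x)|\le L+|x|$. For $k$ rows, $\mathbb E\max_{|w|\le1}\sum|\xi_i^0\cdot w|\le\sqrt k(\sqrt k+\sqrt d)$. So the conditional mean changes by $O(\sqrt\iota)$ if each $t_i$ moves by at most $\iota<1$, or if $\iota d$ points are added or removed. Apply Chernoff bounds to the counts in a fine fixed partition of $[-R,R]$. Up to an arbitrarily small error and an exponentially small probability, we may then replace the $t_i$ by $\lfloor d\,\Pi([-R,R])\rfloor$ independent samples from the normalized restriction of $\Pi$.

Now (26) applies at each radius. The sum in $Y$ is Lipschitz in $w$, with a constant of mean $O(d)$. A cap of radius $\iota$ has probability at least $e^{-O(d\log(1/\iota))}$. Hence, as $b\to\infty$, the left side of (26) tends to the limiting mean of the maximum on $|w|^2=T$, divided by $d$.

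We claim that the right side tends to the infimum over profiles of $\int_{-R}^R\Phi_\chi\,d\Pi+\frac12\int d\tau/\chi$. For the upper bound, replace a profile $\chi$ by $\min(b\tau,\chi)$. This alters $\chi'$ only on an interval $[0,\tau_b]$ with $\tau_b\to0$. By (14) and contraction, it changes $\Phi_\chi$ by at most $\sqrt{\tau_b}$. The entropy term in (26) is at most $\frac12\int d\tau/\chi$.

For the lower bound, replace a function $\chi$ in (26) by the profile $\chi+\iota$. This changes (27) by at most $\iota$. Since $\chi\le b\tau$,

$$
\frac1\chi-\frac1{b\tau}\ge\frac1{\chi+\iota}-\frac1{b\tau+\iota},
$$

and the integral of the last term vanishes as $b\to\infty$. Letting $\iota\to0$ proves the claim.

Finally, the Lipschitz bound in $w$ reduces the maximum over radii to a finite grid. By concentration, the mean of $Y$ converges to $e_{L,R}$. ∎

By (17), $\beta ad\sim d^2/(\rho N)=o(d)$ and $N\beta fa^2\sim\theta d^2/(\rho N)$. By the second moment bound of Lemma 3, the exceptional event of Lemma 4 contributes at most $Ce^{-c'd/2}$ to (23). This is negligible, because the main term is $e^{-o(d)}$. Together with (20), we obtain

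$$
\log Z(\beta)=N\Lambda\Big(\beta,\frac dN\Big)+\log c_d+\frac{d^2}{\rho N}\Big[e_{L,R}+\frac{\theta(L-1)^2}{24}+O(\eta')\Big]+O(L^{-1/2})+o(1). \tag{29}
$$

It remains to remove the smoothing.

**Lemma 5.** *As $R\to\infty$ and then $L\to\infty$, we have $e_{L,R}+\theta(L-1)^2/24\to-\kappa(\theta)$.*

*Proof.* Let $\mathcal P$ be the expression in braces in (28), plus $\theta(L-1)^2/24$. Put $T_L=\theta(L-1)/12$, which is less than $\Theta^2$ for large $L$.

First let $\gamma<L$, and put $x=t+(\frac12-\sigma)\gamma$. Then

$$
\Phi_\chi(t)=[\Psi(T,x)-x_+]-\tfrac12(L-\gamma)\min(\sigma,1-\sigma)^2.
$$

For $|t|>L/2$ the last term vanishes. By (14), the contribution of $|t|>R$ is nonnegative. At fixed $T$ it tends to zero as $R\to\infty$, uniformly in such $\chi$. We may therefore compute with $R=\infty$.

The last term has $\Pi$-integral $-\theta(L-1)(L-\gamma)/24$. The image of $\Pi$ under $t\mapsto x$ has density $\theta(L-1)/(L-\gamma)$ on $|x|<(L-\gamma)/2$, and density $\theta$ elsewhere. Write $\theta\tilde A$ for the integral of $\Psi(T,x)-x_+$ against this image. By (15),

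$$
\mathcal P=-\Big[\theta J(\chi)-\frac12\int_0^T\Big(\frac1\chi-\frac1\gamma\Big)d\tau\Big]+\frac T2\Big(\frac1\gamma-1\Big)+\frac{T_L}2(\gamma-1)+\theta(\tilde A-A). \tag{30}
$$

For the upper bound, take a profile on some $[0,T_0]$ that is within $\iota$ of optimal in (8). If $T\ge T_0$, extend it by the constant $1$. Then $\tilde A=A$, and (30) gives $\mathcal P\le-\kappa(\theta)+\iota$. If $T<T_0$, take $\chi\equiv\frac12$. Then $\tilde A\le A$ and $\mathcal P\le T_0/2-T_L/4$, which tends to $-\infty$.

For the lower bound, take $T=T_L$. If $\gamma\ge L$, the inequality $\Psi(T,x)\ge\sigma x$ gives $\Phi_\chi\ge\frac12(\gamma-L)\sigma(1-\sigma)\ge0$. So for every $R$ and large $L$,

$$
\mathcal P\ge\theta(L-1)^2/24-(1+\theta)T_L/2>0.
$$

If $\gamma<L$, consider the rescaled profile $\chi(\gamma^2\tau)/\gamma$. It ends at $1$, and its solution of (7) is $\Psi(\gamma^2\tau,\gamma x)/\gamma$. Hence the square bracket in (30) is at most $\gamma\kappa(\gamma\theta)$. By (15), the bracket is also at most $\theta T_L/2$, and $\theta(\tilde A-A)\ge-\theta^2(1-\gamma)_+/24$. Thus

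$$
\mathcal P\ge\frac{T_L}2\frac{(\gamma-1)^2}\gamma-\min\Big\{\gamma\kappa(\gamma\theta),\frac{\theta T_L}2\Big\}-\frac{\theta^2}{24}(1-\gamma)_+.
$$

Where $(\gamma-1)^2/\gamma\ge\theta+1$, the right side is at least $T_L/2-\theta^2/24$. The remaining values of $\gamma$ lie in a fixed compact subset of $(0,\infty)$. There the infimum tends to $-\kappa(\theta)$, by continuity of $\kappa$. ∎

In (29), let $N\to\infty$, then $R\to\infty$, $\eta'\to0$ and $L\to\infty$. Since $(M^2-d^2)/N\to0$, this proves (9).

***From the generating function to $p$-values.*** Inverting (9) requires some regularity of $p$. We obtain it from Ehrhard's inequality [17], in the form used for convex functions in [18]: since $S_{\max}$ is convex in $X$, the function $\varphi(S)=H^{-1}(p(S))$ is concave.

Fix $s_1\in(\mathbb E\phi(g),s)$. Theorem 1(a) gives $\varphi(Ns_1)\ge0$ for large $N$. The bound $S_{\max}\ge\sum_i(x_i\cdot e_1-\mu)$ gives $\varphi(S)\le(S+N\mu)/\sqrt N$. By concavity, $0\le\varphi'\le C/\sqrt N$ on $|S-Ns|\le cN$. Now $\log H$ is decreasing and $(\log H)''\ge-1$. So on this interval $(\log p)''\ge-C/N$, in the sense of distributions.

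Let $\beta_N$ attain the infimum defining $\Omega(s,d/N)$. The function $\Lambda(\cdot,d/N)$ dominates $\ell$ and converges to it locally uniformly, so $\beta_N\to\beta$. Moreover,

$$
\partial_\beta\Lambda=\partial_\beta\ell(\beta,\mu-a/2)+\frac\alpha{2(a+\beta)},
$$

where $a$ and $\partial_\beta a$ are $O(\alpha)$ by (6). Hence $\partial_\beta^2\Lambda(\cdot,d/N)\to v$ along any sequence tending to $\beta$.

Since $Z(b)=b\int e^{bS}p(S)\,dS$, the function

$$
P_N(x)=\frac{\beta_N\sqrt N}{Z(\beta_N)}\,e^{\beta_NS}p(S),\qquad S=Ns+\sqrt Nx,
$$

is a probability density. We have shown that $\log P_N(x)+Cx^2$ is convex for $|x|\le c\sqrt N$. In particular, after decreasing $c$,

$$
P_N(x)\le\frac12\int_{-1}^1P_N(x+t)e^{Ct^2}dt\le e^C
$$

on this range. Put $\omega_N=1+M^2/N$. Applying (9) at $\beta_N$ and at $\beta_N+t/\sqrt N$ gives

$$
\log\int e^{tx}P_N(x)\,dx=\frac{vt^2}2+o(\omega_N)\qquad\text{for }t=O(\sqrt{\omega_N}).
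$$

By passing to subsequences, it suffices to consider two cases.

If $\omega_N$ is bounded, $P_N$ converges weakly to the centered Gaussian density of variance $v$. The functions $P_N(x)e^{Cx^2}$ are convex and locally bounded, hence locally equicontinuous. Therefore $P_N(0)\to(2\pi v)^{-1/2}$.

If $\omega_N\to\infty$, Chernoff's inequality places half of the mass of $P_N$ in an interval $|x|\le x_N$, with $1\le x_N=o(\sqrt{\omega_N})$. Some point $x$ of this interval has $P_N(x)\ge1/(4x_N)$. By convexity,

$$
\log P_N(0)\ge2\log P_N(x)-\log P_N(2x)-2Cx^2\ge-o(\omega_N).
$$

In both cases, $\log P_N(0)=-\frac12\log(2\pi v)+o(\omega_N)$. Inserting (9) into the definition of $P_N(0)$ gives (10), and completes the proof of Theorem 2.

***Conclusions.*** For Gaussian data, the replica-symmetric formula gives a valid test at every sample size. In the range $M=o(N)$, once supplied with the right prefactor, it is asymptotically exact if and only if $M=o(\sqrt N)$. Beyond that scale, the vectors on the cluster boundary produce the correction $\kappa(\theta)M^2/(\rho N)$. This scale is reached in practice: the yeast data analyzed in [1] have $N=6152$ and $M=70$, so that $M^2/N\approx0.8$.

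Some restriction on the null model is necessary. For independent symmetric components $\pm1$ and $\mu=0$, the single direction $e_1$ gives $N^{-1}\log Z(\beta)\ge\beta/2$. For small $\beta$ and $\alpha$ this exceeds $\Lambda(\beta,\alpha)$, because $\mathbb Eg_+<1/2$. Finite moments of the components therefore do not suffice for (5), even as a bound.

At fixed $M/N$, we have shown that the true rate lies strictly below the prediction, and we have found it through order $(M/N)^2$. Its higher-order terms are not determined here.
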